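# Pre-Drawn Perturbations Cost $\Theta(\log^d(1/\varepsilon))$ Comparisons in Federated RLHF with Concave Values

Claude

*Autonomous unpublished manuscript*

## Abstract

The federated algorithm Par-S²ZPO of Wang, Zhang and Ying learns from one-bit preferences between a policy and a randomly perturbed copy of it. We determine how fast any method that draws its perturbations in this way can converge on smooth concave value functions. In every fixed dimension $d\ge2$, reaching gradient norm $\varepsilon$ takes $\Theta(\log^d(1/\varepsilon))$ exact comparisons, whereas $O(\log(1/\varepsilon))$ suffice when perturbations are designed from the feedback. The lower bound holds for every update rule, any number of agents, binary or Gaussian directions, and perturbation distances of every magnitude. It persists when perturbations are selected adaptively from a well-conditioned codebook of $\varepsilon^{-c}$ vectors, and it fails for $\varepsilon^{-C}$ vectors.

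## 1 Introduction

Zeroth-order methods for reinforcement learning from human feedback (RLHF) perturb the current policy, ask a panel which of the two policies is better, and update accordingly. In Par-S²ZPO [1], a server draws a Rademacher vector. Each of $K$ agents then perturbs its own block of the $d$ parameters by a scheduled distance and returns one bit. After $T$ iterations with horizon $H$, Theorem 1 of [1] bounds the gradient norm by $\tilde O(\sqrt{Hd/T})$, plus terms caused by the perturbation distance and by panel errors.

This paper asks how much faster the protocol could be with a better update rule. We study a favorable case, in which the value function is concave and the panels may be error-free. A learner that designs its perturbations then converges linearly, at a rate independent of the conditioning [3]. Random perturbations might seem sufficient for the same rate. Short Gaussian comparisons estimate the gradient direction without bias, and long comparisons give exact information about level sets.

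We show that they are not sufficient. The proof rests on three ideas.

- **Nested searches.** The instance contains $d$ one-dimensional searches at widely separated scales. One step of a slow search requires a fresh solution of all faster ones.
- **Near ties involve few directions.** Only a nearly tied comparison can leak information about a slower search. If perturbations come from a codebook, a connected family of near ties spans a subspace of small dimension.
- **A random field absorbs the leak.** On such a family, the effect of the slower searches equals that of a tiny smooth correction. A Gaussian field built into the value function makes this correction undetectable.

### 1.1 Main Contributions

**Lower Bound.** Every randomized algorithm whose perturbations come from a well-conditioned codebook of at most $\varepsilon^{-c}$ vectors needs $\Omega(\log^d(1/\varepsilon))$ comparisons (Theorem 1). A single distribution of instances works against all codebooks. In particular, no such algorithm has complexity polynomial in $d$ and $\log(1/\varepsilon)$.

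**Exact Rate of Convergence.** With the best update rule and error-free panels, the protocol of [1] converges on concave value functions at the rate $\exp(-\Theta(T^{1/d}))$, for every $K$ (Corollary 1).

**Threshold on the Codebook.** A codebook of $\varepsilon^{-C}$ vectors restores linear convergence (Theorem 2). Among well-conditioned codebooks, an index of $\Theta(\log(1/\varepsilon))$ bits per perturbation is therefore necessary and sufficient for that rate.

### 1.2 Related Work

**Preference-based RL:** Sign-SZPO [2] and Par-S²ZPO [1] have polynomial rates for smooth value functions under an unknown link. Both draw their perturbations independently of the feedback, so both fall under our lower bound.

**Convex optimization from comparisons:** Karabag, Neary and Topcu [3] obtain linear convergence from an ellipsoid method with adaptively designed directions. Recent work gives near-optimal smooth convex rates [4] and near-optimal estimation of normal directions [5]. The lower bounds we know for exact comparisons in fixed dimension grow linearly in $\log(1/\varepsilon)$, such as the $\Omega(d\log(1/\varepsilon))$ bounds in [5, 6]. The same is true of the sign-vector lower bound in [7]. By [3], a faster growth requires some restriction on the perturbations.

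**Nested bisection:** Multidimensional dichotomy is a known method for convex minimization [8]. Our two upper bounds adapt [8] and [3], and the new result is the lower bound. The idea of placing a fresh binary search inside each step of another comes from lower bounds for Tarski fixed points [9, 10]. The difficulty here is to enforce this nesting when all answers are exact comparisons of one smooth concave function.

## 2 Preliminaries

### 2.1 Preference-based Reinforcement Learning

**Episodic RL.** We write $V(\theta)$ for the value of the policy $\pi_\theta$, where $\theta\in\mathbb R^d$. Our instances have one state. The policy $\pi_\theta$ plays the action $\theta$ and receives the deterministic return $V(\theta)$, so batch averages are exact for every batch size. On any bounded parameter region, a shift puts the returns in an interval $[0,H]$. The lower bound allows queries anywhere, and the upper bounds use only a bounded region.

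**Preference Feedback.** A *comparison* consists of a base point $\theta$ and a perturbation $b$. It returns $1$ with probability $\sigma(V(\theta+b)-V(\theta))$ and $0$ otherwise, where $\sigma$ is the link function. The algorithm may know $\sigma$.

### 2.2 Notations

The dimension $d\ge2$ is fixed, and $\varepsilon$ is sufficiently small in terms of $d$. Constants, including those in $O(\cdot)$, may depend on $d$. We write $|\cdot|$ for the Euclidean norm and $s_{\min}$ for the least singular value of a matrix or a list of vectors. The subvectors $y_{>j}$ and $y_{\le j}$ have their usual meaning.

We use one standard fact. Let $G$ be a square matrix of order at most $d$ with independent Gaussian columns, arbitrary means, and covariances $\succeq s^2I$, where $s>0$. Then

$$\mathbb P(s_{\min}(G)\le ts)=O(t).\tag{1}$$

Indeed, $\sqrt d\,s_{\min}(G)$ is at least the smallest distance from a column to the span of the others. Given the other columns, that distance is at least the absolute value of a Gaussian with variance at least $s^2$.

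### 2.3 Codebook Algorithms

A *codebook algorithm* first draws a random seed. The seed determines a finite set $\mathcal W\subset\mathbb R^d\setminus\{0\}$, called the codebook. The algorithm then makes comparisons and outputs a point $\hat\theta$. Each base point in $\mathbb R^d$, each perturbation in $\mathcal W$, and the output may depend arbitrarily on the seed and on earlier answers. Memory and computation are unlimited.

A method that samples its perturbations independently of the feedback is a codebook algorithm, since it can sample them all at the start.

## 3 Hard Instance

This section constructs a random value function. The construction does not depend on the algorithm, its codebook, or the link.

**Scales.** Fix a large integer $A=A(d)$. In the list

$$\beta,\ \delta,\ \alpha_d,\ h_{d-1},\ \alpha_{d-1},\ \dots,\ h_1,\ \alpha_1,\ \lambda,\ a,\ \ell_2,\ \rho_2,\ \ell_3,\ \rho_3,\ \dots,\ \ell_d,\ \rho_d,$$

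each term is the $A$-th power of the preceding one. Take $\beta$ to be the smallest power of two for which $\rho_d^A\ge\varepsilon$, so that $\log(1/\beta)=\Theta(\log(1/\varepsilon))$. Put $\ell_1=1$ and $\ell_{d+1}=0$.

Exponents written as $O(1)$ in the lower-bound proof never depend on $A$. Thus each term of the list is much smaller than any product of $O(1)$ earlier terms.

**Coordinates.** Let $p_1,\dots,p_d$ be independent standard Gaussian vectors in $\mathbb R^d$. Put

$$x=\theta/\rho_d,\qquad y_k=\ell_k\langle p_k,x\rangle .$$

The coordinate $y_1$ is the fastest and $y_d$ is the slowest.

**Targets.** For $j<d$, take a smooth partition of unity on $\mathbb R$ indexed by the knots $h_j\mathbb Z\cap[-1,1]$, with $r$-th derivatives $O(h_j^{-r})$. Each member is supported within $h_j$ of its knot, except that the two extreme members equal $1$ beyond $\pm1$.

Let $\gamma_j(y_{>j})$ be the sum of the tensor products of these functions, with independent coefficients uniform on $[-\alpha_j,\alpha_j]$. Let $\gamma_d$ be a constant, uniform on $[-\alpha_d,\alpha_d]$. The targets have three properties:

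- $\gamma_j$ depends only on $y_{>j}$ clipped coordinatewise to $[-1,1]$.
- $\gamma_j$ and its derivatives up to order $d+4$ are bounded by $\delta^3$.
- At each point, the random value of $\gamma_j$ has density at most $2^d/\alpha_j$, because some coefficient has weight at least $2^{-d}$.

The *residual* of level $j$ is $R_j=y_j-\gamma_j(y_{>j})$.

**Random field.** Let $(e_\nu)$ be the real trigonometric orthonormal basis of the Sobolev space $\mathcal H=H^{d+3}((\mathbb R/4\mathbb Z)^d)$. Put $\xi=\sum_\nu g_\nu e_\nu$, with independent standard Gaussians $g_\nu$. Since $\sum_\nu\|e_\nu\|_{C^2}<\infty$, we have $\mathbb E\|\xi\|_{C^2}=O(1)$. The field is evaluated at the *features*

$$w(y)=(\delta y_1,\tanh y_2,\dots,\tanh y_d).$$

It is drawn once and is part of the value function.

**Value function.** Let $\varphi(t)=\lambda\varphi_0(t/\lambda)$, where $\varphi_0$ is smooth, convex, and equal to $|t|$ for $|t|\ge1$. Let $\chi$ be a smooth cutoff with $O(1)$ derivatives, equal to $1$ for $|t|\le1/\delta$ and to $0$ for $|t|\ge1/\delta+1$. Define

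$$F(y)=\frac{y_1^2}{2}-\chi(y_1)y_1\gamma_1+\sum_{k=2}^d\Big[\varphi\big(y_k-\chi(y_1)\gamma_k\big)+\delta\log\cosh y_k\Big]+a\chi(y_1)\xi(w(y)).$$

Finally, put $f(x)=F(y(x))$ and $V(\theta)=-\lambda^2\rho_d^2f(\theta/\rho_d)$.

## 4 Main Results

### 4.1 Definitions and Assumptions

**Assumption 1.** $V$ is concave and $1$-smooth, and has a maximizer in the unit ball.

**Assumption 2.** The link $\sigma$ is nondecreasing, is concave on $[0,\infty)$, and satisfies $\sigma(-t)=1-\sigma(t)$.

Assumption 2 includes the logistic, probit and clipped linear links, as well as the step link of an error-free panel. It is preserved by a majority vote among an odd number $P$ of answers, because the derivative of $q\mapsto\mathbb P(\mathrm{Bin}(P,q)>P/2)$ is proportional to $(q(1-q))^{(P-1)/2}$. Hence the whole two-stage vote of [1], with odd sizes, counts as one comparison. Concavity gives

$$|\sigma((1+\delta)t)-\sigma((1-\delta)t)|\le\delta.\tag{2}$$

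**Definition 1 (Regular codebook).** A codebook is *$M$-regular* if it has at most $M$ elements and every linearly independent subset of $\{b/|b|:b\in\mathcal W\}$ has $s_{\min}\ge1/M$.

The definition places no condition on the lengths of the perturbations.

**Proposition 1.** Fix $c>0$ and any set $\mathcal M$ of at most $\varepsilon^{-c/2}$ positive distances. Consider the codebook $\{\mu v:\mu\in\mathcal M,\ v\in\mathcal U\}$.

1. If $\mathcal U=\{-1,0,1\}^d\setminus\{0\}$, it is $\varepsilon^{-c}$-regular.
2. If $\mathcal U$ consists of $O(\log^d(1/\varepsilon))$ independent standard Gaussian vectors restricted to the blocks of a fixed partition, it is $\varepsilon^{-c}$-regular with probability $1-o(1)$.

The first claim holds because a nonzero integer Gram determinant is at least $1$. The second follows from (1) within each block, a Gaussian tail bound on the norms, and a union bound over polylogarithmically many subsets.

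The first case covers Par-S²ZPO with any distance schedule and any repartitioning. It also covers the adaptive halving of the distance used in the experiments of [1].

### 4.2 Rate of Convergence

**Theorem 1.** For every $d\ge2$ there is $c>0$ such that the following holds for all sufficiently small $\varepsilon$. There is a distribution over value functions satisfying Assumption 1 such that, for every link satisfying Assumption 2, every algorithm with an $\varepsilon^{-c}$-regular codebook and at most $c\log^d(1/\varepsilon)$ comparisons has

$$\mathbb P\big(|\nabla V(\hat\theta)|\le\varepsilon\big)\le\varepsilon^c .$$

The next theorem shows that the exponent $d$ is optimal, and that the codebook size is optimal up to the constant in its exponent.

**Theorem 2.** For every $d\ge2$ there is $C$ with the following property. Suppose Assumption 1 holds and comparisons are correct whenever the two values differ by more than $\varepsilon^C$. Then a point with $|\nabla V|\le\varepsilon$ can be found deterministically with either of the following:

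- **(a)** $O(\log^d(1/\varepsilon))$ comparisons, using one distance and $d$ directions, each a sign vector on one block of a given partition;
- **(b)** $O(\log(1/\varepsilon))$ comparisons, using an $\varepsilon^{-C}$-regular codebook.

The proof is in Appendix D. Together, the two theorems determine the best rate of the protocol of [1].

**Corollary 1.** Fix $d\ge2$ and a partition into $K$ blocks. Consider $T$ iterations with Rademacher broadcasts, a distance schedule fixed in advance, error-free panels, and arbitrary update and output rules. Under Assumption 1, the minimax value of $\mathbb E|\nabla V(\hat\theta)|$ is

$$\exp\big(-\Theta(T^{1/d})\big)\qquad\text{as }T\to\infty.$$

*Proof.* For the lower bound, apply Theorem 1 and Proposition 1 with $c\log^d(1/\varepsilon)=KT$.

For the upper bound, run Theorem 2(a), waiting at each step until the required sign vector is broadcast. It appears with probability at least $2^{-d}$ in each iteration. So $\Omega(T)$ steps can be completed, except with probability $e^{-\Omega(T)}$. In the exceptional case, output $0$, where $|\nabla V|\le1$. ∎

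The same rate holds in the block-sum norm of [1], which lies between $|\cdot|$ and $\sqrt K|\cdot|$. Neither more agents nor Gaussian directions can lower the exponent $d$.

### 4.3 Proof of Theorem 1

We replace the real panel by an ideal one that reveals the levels in order, and then bound the cost of searching with the ideal panel. The four lemmas are proved in the appendix.

Let $\mathcal E_0$ be the event that $\max_k|p_k|\le1/\beta$, $s_{\min}(p_1,\dots,p_d)\ge\beta$, and $\|\xi\|_{C^2}\le1/\beta$. By (1) and Markov's inequality, $\mathbb P(\mathcal E_0)=1-O(\beta)$.

**Lemma 1.** On $\mathcal E_0$, the function $V$ satisfies Assumption 1. Everywhere, $\partial_1F=y_1+O(\delta^2)$ and $\partial_kF=O(1)$ for $k\ge2$. Where $|y_1|\le1/\delta$,

$$\partial_1F=R_1+O(a),\qquad \partial_kF=\varphi'(R_k)+O(\delta)\quad(k\ge2).\tag{3}$$

Moreover, $|\nabla V(\theta)|\le\varepsilon$ implies $|R_k|\le\lambda$ for all $k$.

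Fix the seed of the algorithm. Put $m=\lfloor\frac12\log_2(1/\delta)\rfloor$. Assume that the codebook is $(1/\beta)$-regular and that the algorithm makes $Q\le m^d$ comparisons. Then $Q+1\le1/\beta$.

From now on, perturbations are expressed in the coordinate $x$, which does not affect regularity. For $b\in\mathcal W$, write

$$\tau_b=|\langle p_1,b\rangle|,\qquad \hat b=b/\langle p_1,b\rangle .$$

**Lemma 2.** With probability $1-O(\beta)$, the vectors $p_k$ satisfy their bounds in $\mathcal E_0$ and the following conditions.

- **(G1)** On every $r$-dimensional subspace spanned by codebook vectors, the map $v\mapsto(\langle p_k,v\rangle)_{k\le r}$ has $s_{\min}\ge\beta^{O(1)}$. In particular, $|\hat b|\le\beta^{-O(1)}$.
- **(G2)** If $b,b'\in\mathcal W$ are not parallel, then $|\tau_b-\tau_{b'}|\ge\beta^{O(1)}\max(\tau_b,\tau_{b'})$.
- **(G3)** No $\tau_b/2$ is within $3$ of $1/\delta$.
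- **(G4)** Let $2\le j\le d$. For $1\le i<j$, take $b_i,b_i'\in\mathcal W$, $v_i=\hat b_i-\hat b_i'$, and $\kappa_i\in\{(\pm\tau_{b_i}\pm\tau_{b_i'})/2\}$. Then the square matrix
$$G=\big(\langle p_k,v_i\rangle-\mathbf 1\{k=j\}\,\kappa_i/\ell_j\big)_{1\le i<j,\ 2\le k\le j}$$
satisfies $s_{\min}(G)\ge\beta^{O(1)}s_{\min}(v_1,\dots,v_{j-1})$.

Fix such vectors $p_k$. The *normalized gap* of a query $(x,x+b)$ is

$$N=\frac{f(x+b)-f(x)}{\langle p_1,b\rangle}.$$

It equals the average of $\langle\nabla f,\hat b\rangle$ over the segment. We generate the $t$-th answer by comparing the link probability with an independent uniform coin $U_t$.

**Types of queries.** Draw $u$ uniformly from $[2,3]$, for the analysis only.

Call a query *remote* if its midpoint has $|y_1|\le1$ and $\tau_b/2>1/\delta$. By (G3), $\chi$ vanishes at both endpoints of a remote query, so its answer does not depend on $\gamma$ or $\xi$.

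The *type* of any other query is the least $j$ such that $|R_j|>u\lambda$ at its midpoint. Its *sign* $s$ is the sign of that residual. If there is no such $j$, the type is $d+1$.

Consider a non-remote query whose midpoint has $|y_1|\le1$, which includes every query of type at least $2$. By (G3), its whole segment lies in $\{|y_1|<1/\delta\}$. By (G1), motion along $\hat b$ changes $y_k$ at rate at most $\ell_k\beta^{-O(1)}$. Consequently,

$$y_2,\dots,y_d\ \text{ vary by at most }a\text{ on the segment.}\tag{4}$$

We treat the output as the midpoint of a final non-remote query that receives no answer. A run *wins*, and stops, at its first query of type $d+1$. By Lemma 1, on $\mathcal E_0$ an $\varepsilon$-stationary output implies a win.

**The ideal panel.** The ideal panel uses the same link and coins as the real one, but modifies the gap as follows.

- For a remote query, it uses the true gap.
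- For type $1$, it replaces $N$ by the value of $R_1$ at the midpoint.
- For type $j\in\{2,\dots,d\}$ and sign $s$, it replaces $F$ by $F-E_{j,s}$, where
$$E_{j,s}(y_{>j})=-s\gamma_j+\sum_{k>j}\big[\varphi(y_k-\gamma_k)-\varphi(y_k)\big].$$

In the last case, (4) gives $\varphi(R_j)=sy_j-s\gamma_j$ on the segment. The ideal answer therefore depends on the targets only through $s$ and the values of $\gamma_1,\dots,\gamma_{j-1}$ on the segment.

**Lemma 3.** $\mathbb P(\mathcal E_0\text{ holds and the real run wins})\le e^2\,\mathbb P(\text{the ideal run wins})+O(\beta)$.

**Lemma 4.** $\mathbb P(\text{the ideal run wins})=O(\beta)$.

Take the hard distribution to be the construction of Section 3 conditioned on $\mathcal E_0$. By Lemmas 1–4, the success probability is $O(\beta)$ for every seed. It remains to choose $c$ so small that $\varepsilon^{-c}\le1/\beta$, that $c\log^d(1/\varepsilon)\le m^d$, and that this $O(\beta)$ bound is at most $\varepsilon^c$. This proves Theorem 1. ∎

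## 5 Conclusion

On smooth concave value functions, the best update rule for the protocol of Par-S²ZPO converges at the rate $\exp(-\Theta(T^{1/d}))$. The obstruction applies to every small, well-conditioned codebook, including freshly sampled Gaussian directions.

The result is asymptotic in $\varepsilon$ for fixed $d$, and its constants deteriorate quickly with $d$. It does not determine the optimal rate for non-concave values. It also leaves open whether line searches of unlimited precision along fixed directions can lower the exponent.

# Appendix

## A Proofs of Lemmas 1 and 2

**Proof of Lemma 1.** The derivative estimates follow by differentiating $F$. They use $|\varphi'|\le1$, the bound $\delta^3$ on the targets and their derivatives, and $|y_1|\le2/\delta$ on the support of $\chi$.

For convexity, let $D=\mathrm{diag}(1,\mathrm{sech}^2y_2,\dots,\mathrm{sech}^2y_d)$. The terms of $F$ contribute as follows.

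- The Hessian of $y_1^2/2+\delta\sum_k\log\cosh y_k$ is at least $\delta D$.
- The targets do not vary with $y_k$ when $|y_k|\ge1$. Hence the Hessians of $\chi y_1\gamma_1$ and $\chi\gamma_k$ lie between $\pm O(\delta^2)D$.
- Since $\varphi$ is convex and $|\varphi'|\le1$, the Hessian of $\varphi(y_k-\chi\gamma_k)$ is at least $-O(\delta^2)D$.
- Since $|\tanh''|\le2\,\mathrm{sech}^2$, the field contributes at least $-O(a/\beta)D$.

Thus $F$ is convex. Also $\|\nabla^2F\|=O(1/\lambda)$, so $\|\nabla^2V\|=O(\lambda/\beta^2)\le1$.

We have $|\nabla V|\ge\lambda^2\rho_d\beta\ell_d|\nabla F|$. So $|\nabla V|\le\varepsilon$ gives $|\nabla F|\le a$, and hence $|y_1|\le1$. By (3), $|R_1|\le\lambda$ and $|\varphi'(R_k)|<1$ for $k\ge2$. The latter forces $|R_k|\le\lambda$.

Finally, $F$ is coercive. By the preceding paragraph, its minimizer has $|y_k|\le1$ for all $k$, so $|\theta|=O(\rho_d/(\beta\ell_d))\le1$. ∎

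**Proof of Lemma 2.** Each condition is a union of $\beta^{-O(1)}$ requirements. We bound the failure probability of each and take a union bound.

For (G1), apply (1) in an orthonormal basis of the subspace.

For (G2), note that $|\tau_b-\tau_{b'}|=\min_\pm|\langle p_1,b\pm b'\rangle|$. Regularity gives $|b\pm b'|\ge\beta\max(|b|,|b'|)$. Now use (1) in dimension one, together with $\tau_b\le|b|/\beta$.

For (G3), every centered Gaussian density is $O(\delta)$ at points of absolute value at least $1/\delta$.

For (G4), condition on $p_1$. The columns of $G$ are then independent Gaussians whose covariance is the Gram matrix of the $v_i$, so (1) applies. ∎

## B Proof of Lemma 3

Call a query of type $j\in\{2,\dots,d\}$ *tight* if the normalized gap used by the panel has absolute value at most $u\rho_j$. The *record* of a run lists its answers and indicates which queries were tight. Given $\gamma$ and $u$, the record determines the queries, their types and signs, and whether the run wins. There are at most $4^{Q+1}$ records.

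Call a real run *stable* if $\|\xi\|_{C^2}\le1/\beta$ and every answered query satisfies:

- **(S1)** $\big||R_k|-u\lambda\big|>\delta\lambda$ at the midpoint, for all $k$.
- **(S2)** $\big||N|-u\rho_k\big|>\delta\rho_k$ for all $k\ge2$.
- **(S3)** Its answer is unchanged if $N$ is multiplied by any factor in $[1-\delta,1+\delta]$.

The queries of the unstopped real run do not depend on $u$. So (S1) or (S2) fails with probability $O(Q\delta)$, and by (2) the same holds for (S3). The real run is therefore unstable with probability $O(\beta)$.

Now fix $\gamma$, $u$ and the coins. Let $S_\omega$ be the set of fields $\xi$ for which the real run is stable and has record $\omega$. For each nonempty $S_\omega$, we will construct $c_\omega\in\mathcal H$ such that

$$\|c_\omega\|_{\mathcal H}\le\delta,\qquad\text{and for all }\xi\in S_\omega\text{ the ideal run with field }\xi+c_\omega\text{ has record }\omega.\tag{5}$$

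**Deduction from (5).** The Cameron–Martin formula [11] states that, for $c\in\mathcal H$ and measurable $S$,

$$\mathbb P(\xi\in S+c)=\mathbb E\big[\mathbf 1_S(\xi)\exp(-I(c)-\|c\|_{\mathcal H}^2/2)\big],$$

where $I(c)=\sum_\nu\langle c,e_\nu\rangle_{\mathcal H}\,g_\nu$ has law $\mathcal N(0,\|c\|^2_{\mathcal H})$. Restricting the expectation to $I(c_\omega)\le1$ gives

$$\mathbb P(\xi\in S_\omega)\le e^2\,\mathbb P(\text{the ideal record is }\omega)+e^{-1/(2\delta^2)} .$$

Sum over the winning records and use $4^{Q+1}e^{-1/(2\delta^2)}\le\beta$. Averaging over $\gamma$, $u$ and the coins proves the lemma. It remains to establish (5).

**Separation of types.** Take two queries of the record with types $2\le j\le j'\le d$. Suppose they differ in type or in sign.

By (S1), the values of $R_j$ at their midpoints, clipped to $[-\frac12,\frac12]$, differ by at least $\delta\lambda$. This clipped residual is an $O(1)$-Lipschitz function of $(w_2,\dots,w_d)$. By (4), the endpoints of the two queries have features at distance $\Omega(\delta\lambda)$, which exceeds $2\rho_2$.

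**Components.** Call two tight queries of type $j$ *adjacent* if some endpoint of one and some endpoint of the other have features within distance $2\rho_j$. All queries in a connected component have the same sign. The following key lemma is proved in Section B.1.

**Lemma 5.** In a stable real run, the perturbations in a component of type $j$ span a subspace of dimension at most $j-1$.

**The correction.** Let $\mathcal C$ be a component of type $j$ and sign $s$. Let its perturbations span a subspace $S$ of dimension $r\le j-1$. By (G1), there is a linear map $\Psi$ with

$$y_{>j}(v)=\Psi\,y_{\le r}(v)\quad(v\in S),\qquad\|\Psi\|\le\beta^{-O(1)}\ell_{j+1}/\ell_r .$$

Hence $y_{>j}-\Psi y_{\le r}$ has the same value at the two endpoints of each query in $\mathcal C$.

Choose a smooth function $\eta_{\mathcal C}(w)$ that equals $1$ at the features of these endpoints and vanishes at distance at least $2\rho_j$ from them. Its derivatives up to order $d+3$ can be taken to be at most $\rho_j^{-O(1)}$. Define

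$$c_{\mathcal C}(w)=a^{-1}\eta_{\mathcal C}(w)\big[E_{j,s}(y_{>j})-E_{j,s}(y_{>j}-\Psi y_{\le r})\big].$$

This is a smooth function of $w$ on the torus, for three reasons.

- We have $y_1=w_1/\delta$.
- For $2\le k\le r$, level $k$ has a small residual. So $|y_k|\le1$ on the support of $\eta_{\mathcal C}$, and $y_k$ is smooth in $w_k$ there.
- For $k>j$, the bracket is constant in $y_k$ on each of the half-lines $|y_k|\ge2$. So it extends smoothly across $w_k=\pm1$.

The derivatives of $E_{j,s}$ up to order $d+4$ are at most $\lambda^{-O(1)}$. Writing the bracket as an integral of $\nabla E_{j,s}$ along $\Psi y_{\le r}$ gives

$$\|c_{\mathcal C}\|_{C^{d+3}}\le\ell_{j+1}\,\rho_j^{-O(1)}\le\rho_j^2.\tag{6}$$

Let $c_\omega=\sum_{\mathcal C}c_{\mathcal C}$. This function depends on $\xi$ only through $\omega$, and $\|c_\omega\|_{\mathcal H}=O(Q\rho_2^2)\le\delta$.

**The record is preserved.** Fix $\xi\in S_\omega$. We check each query of the record in turn.

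*Remote queries.* These are unaffected.

*Type 1.* If the midpoint has $|y_1|>1$, Lemma 1 gives $N=R_1+O(\delta^2)$. Otherwise, (3) and (4) give $N=R_1+O(a)$, and $|R_1|\ge2\lambda$. In both cases $R_1/N\in[1-\delta,1+\delta]$, so (S3) applies.

*Tight queries.* For a query in $\mathcal C$, every other correction vanishes at both endpoints. Between these endpoints, the increment of $ac_{\mathcal C}$ equals the increment of $E_{j,s}$. So the ideal gap with field $\xi+c_\omega$ is exactly the real gap with field $\xi$.

*Other queries of type $j\ge2$.* Corrections of other types vanish at both endpoints. Removing $E_{j,s}$ changes $N$ by at most $\lambda^{-O(1)}\ell_{j+1}$. By (6), adding the corrections of type $j$ changes it by $O(Q\rho_j^2)$. The total change is at most $\delta\rho_j$. By (S2) the query remains non-tight, and by (S3) its answer is unchanged.

Induction over the queries proves (5). ∎

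### B.1 Proof of Lemma 5

Suppose a component of type $j$ and sign $s$ spans at least $j$ dimensions. Fix an endpoint $x_0$ of one of its queries, and define

$$z(x)=y_1(x)-y_1(x_0)+\partial_1F(y(x_0)),\qquad\zeta(x)=\nabla f(x)-z(x)p_1 .$$

Then $\zeta_0:=\zeta(x_0)=\sum_{k\ge2}\ell_k\,\partial_kF(y(x_0))\,p_k$.

Where $|y_1|\le1/\delta$, the function $\partial_1F-y_1$ is $O(\delta^3)$-Lipschitz in $w$. Each $\partial_kF$ with $k\ge2$ is $\lambda^{-O(1)}$-Lipschitz in $w$ there. Hence $\zeta$ is $\delta$-Lipschitz in $w$. It varies by at most $\delta\tau_b$ along a segment, and by at most $2\delta\rho_j$ between the nearby endpoints of adjacent queries.

Let $Z$ be the maximum of $|\zeta|$ over the segments of the component. By (3), $\partial_jF=s+O(\delta)$ on these segments. Thus $Z\ge|\zeta_0|\ge\beta\ell_j/2$, and so $\rho_j/\delta\le\delta Z$.

**Step 1: all perturbations in the component are short.** We have

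$$N=z(\text{midpoint})+\operatorname{average}\langle\zeta,\hat b\rangle.\tag{7}$$

Tightness therefore gives $|z(\text{midpoint})|\le\beta^{-O(1)}Z$.

At the endpoints, $z=z(\text{midpoint})\pm\tau_b/2$. At the nearby endpoints of adjacent queries, the values of $z$ differ by at most $2\rho_j/\delta$. So adjacent queries satisfy

$$|\tau_b-\tau_{b'}|\le\beta^{-O(1)}Z.$$

Since $j\ge2$, some adjacent pair is not parallel. By (G2), that pair has $\tau_b\le\beta^{-O(1)}Z$. The component is connected and has at most $1/\beta$ queries, so a bound of the same form holds for all of them.

It follows that $|\zeta-\zeta_0|\le\delta\beta^{-O(1)}Z$ throughout the component. In particular, $Z\le2|\zeta_0|$.

**Step 2: each adjacent pair gives an equation.** By (7) and Step 1, $z(\text{midpoint})$ equals $-\langle\zeta_0,\hat b\rangle$ up to an error $\delta\beta^{-O(1)}|\zeta_0|$. Comparing $z$ at the nearby endpoints of an adjacent pair gives

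$$\big|\langle\zeta_0,\hat b-\hat b'\rangle-\kappa\big|\le\delta\beta^{-O(1)}|\zeta_0|\quad\text{for some }\kappa\in\{(\pm\tau_b\pm\tau_{b'})/2\}.\tag{8}$$

**Step 3: there are too many equations.** Choose linearly independent perturbations $b_0,\dots,b_{j-1}$ in the component. Since $|\hat b|\ge\beta$, regularity shows that the vectors $\hat b_i-\hat b_0$, for $1\le i<j$, have $s_{\min}\ge\beta^2$.

Each of these vectors is a sum of at most $Q$ differences $\hat b-\hat b'$ over adjacent pairs. Expanding their wedge product, we find $j-1$ such differences $v_1,\dots,v_{j-1}$ whose wedge product has norm at least $\beta^{O(1)}$. As $|v_i|\le\beta^{-O(1)}$, this gives $s_{\min}(v_1,\dots,v_{j-1})\ge\beta^{O(1)}$.

Put $t_k=\ell_k\partial_kF(y(x_0))$ for $2\le k<j$, and $t_j=s\ell_j$. Then

$$\zeta_0=\sum_{k=2}^jt_kp_k+O(\delta\ell_j/\beta),\qquad|\zeta_0|=O(|t|/\beta).$$

Let $\kappa_i$ be the number that (8) assigns to $v_i$, and form the matrix $G$ of (G4) from the $v_i$ and the $s\kappa_i$. Then (8) gives $|Gt|\le\delta\beta^{-O(1)}|t|$, whereas (G4) gives $|Gt|\ge\beta^{O(1)}|t|$. Since $t\ne0$ and $\delta=\beta^A$, this is a contradiction. ∎

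## C Proof of Lemma 4

Fix $\xi$, $u$ and the coins. Write $\bar y$ for $y$ clipped coordinatewise to $[-1,1]$.

**Cells.** Draw a uniform shift in $[0,1]^d$, for the analysis only. For $1\le j<d$, the *level-$j$ cells* are the cubes of side $h_j/\delta$ of the shifted grid in the coordinates $\bar y_{>j}$. There is a single level-$d$ cell. The sides are powers of two, so each cell of level below $d$ projects into a unique cell of the next level, its *parent*.

A non-remote query *opens* the level-$j$ cell containing its midpoint if its type exceeds $j$. We also regard each non-remote query as an opened level-$0$ cell, whose parent is the level-$1$ cell containing its midpoint. A win opens the level-$d$ cell.

**Independent targets.** The ideal run is independent of the shift. So, except with probability $O(Q\delta)$, every midpoint is more than $2h_j$ from the boundary of its level-$j$ cell, for all $j<d$. By (4), the type and answer of each query then involve only those coefficients of $\gamma_j$ whose knots lie in that cell.

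Give each level-$j$ cell $B$ its own target $\gamma_j^B$. It uses the original coefficients at knots in $B$ and fresh independent coefficients elsewhere. Let every query be evaluated with the targets of its own cells.

This modified run agrees with the ideal run except with probability $O(Q\delta)$. Given the shift, its targets are independent. We analyze the modified run.

**Opening a cell requires many children.** Fix a cell $B$ of level $j\ge1$, and condition on everything except $\gamma_j^B$. The run does not depend on $\gamma_j^B$ until it opens a child of $B$. So whether it ever does so is determined by the conditioning.

Let $y^{(i)}$ be the midpoint of the query that opens the $i$-th child of $B$. Call it *close* if

$$\big|\bar y^{(i)}_j-\gamma_j^B(y^{(i)}_{>j})\big|\le\delta\alpha_j .$$

For $j\ge2$, the expression inside the absolute value varies by $O(h_{j-1}/\delta)\le\delta\alpha_j/2$ over a child. So if $y^{(i)}$ is not close, every query that opens the $i$-th child has type exactly $j$, and all these queries have the same sign. Their answers depend on $\gamma_j^B$ only through this one bit.

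For $j=1$, a child is a single query. If it is not close, it has type $1$ and returns one bit.

In either case, as long as $y^{(1)},\dots,y^{(i)}$ are not close, $B$ is not opened and $y^{(i+1)}$ is determined by $i$ bits.

Suppose that $B$ is opened and has at most $m$ opened children. Then one of its at most $m$ points $y^{(i)}$ is close. The first close point belongs to a list of fewer than $2^m$ points fixed by the conditioning. By the density bound on $\gamma_j^B$, each point of that list is close with probability $O(\delta)$. Therefore

$$\mathbb P(B\text{ is opened and has at most }m\text{ opened children})\le O(2^m\delta)\,\mathbb P(B\text{ has an opened child}).$$

At most $d(Q+1)$ cells have an opened child. Summing over all cells, the total failure probability is $O(Q\sqrt\delta)=O(\beta)$.

Outside this event, every opened cell of positive level has at least $m+1$ opened children. A win would then require at least $(m+1)^d>Q+1$ queries. ∎

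## D Proof of Theorem 2

**Part (a).** Each block has a basis of sign vectors: the all-ones vector, and the vectors obtained from it by negating one coordinate other than the first. Let $v_1,\dots,v_d$ be the resulting basis of $\mathbb R^d$, and put $G(t)=-V(\sum_it_iv_i)$. This function is convex and $L$-smooth with $L=O(1)$. It has a minimizer in a box $[-R,R]^d$ with $R=O(1)$.

We define a procedure $\mathrm{Solve}_k(t_{>k},\Delta)$ that minimizes $G$ over the first $k$ coordinates in the box, to accuracy $\Delta$. The procedure $\mathrm{Solve}_0$ does nothing.

For $k\ge1$, let $q(t_k)$ be the minimum of $G$ over the first $k-1$ coordinates in the box. The function $q$ is convex, and $O(1)$-Lipschitz on $[-R,R]$. We bisect on $t_k$. At each midpoint, we call $\mathrm{Solve}_{k-1}$ with accuracy $\Delta^4$. We then compare the resulting point with its perturbation by $\mu v_k$, and keep the preferred half.

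Let $g=\partial_kG$ at the resulting point. For every real $h$,

$$q(t_k+h)\le q(t_k)+\Delta^4+gh+Lh^2/2 .$$

So every subgradient of $q$ at $t_k$ is within $O(\Delta^2)$ of $g$.

Suppose $\mu\le\Delta^2$ and $\varepsilon^C\le\mu^2$. Then the comparison selects the correct half unless these subgradients are $O(\Delta^2)$. In that case, the minimum of $q$ over the current interval rises by at most $O(\Delta^2)$ times the length of the interval. The lengths sum to $O(1)$.

After $O(\log(1/\Delta))$ steps and one last inner call, the error is $O(\Delta^2)\le\Delta$.

Run $\mathrm{Solve}_d$ with $\Delta=\varepsilon^2/2$. All inner accuracies are fixed powers of $\varepsilon$ up to constants, so one distance $\mu=\varepsilon^{O(1)}$ serves every level. The cost is $O(\log^d(1/\varepsilon))$. By smoothness, a value gap of at most $\varepsilon^2/2$ implies $|\nabla V|\le\varepsilon$.

**Part (b).** We use the shallow-cut ellipsoid method, as in [3]. Maintain an ellipsoid $\{\theta+Bz:|z|\le1\}$, starting from the ball of radius $2$. Each step chooses a unit vector $n$ and passes to the smallest ellipsoid containing the part where $\langle n,z\rangle\ge-1/(2d)$.

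This update multiplies the volume by at most $e^{-1/(8(d+1))}$ [3, Lemma 1], and changes the singular values of $B$ by at most a factor of $2$. Over $O(\log(1/\varepsilon))$ steps, they stay within fixed powers of $\varepsilon$.

If $|\theta|>2$, take $n$ proportional to $-B^\top\theta$. This discards no point of the initial ball.

Otherwise, put $\nu=1/(8d)$. For each $v$ in a fixed $\nu$-net of the unit sphere, compare $\theta$ with its perturbation by $\mu Bv$, rounded to a grid. Let $o_v=\pm1$ be the answer. Choose $n$ such that $o_v\langle n,v\rangle\ge-\nu$ for all $v$, or arbitrarily if no such $n$ exists.

Choose $\mu$, the grid spacing and the panel tolerance as sufficiently high powers of $\varepsilon$, in that order. Suppose $|\nabla V(\theta)|\ge\varepsilon^3$, and let $n^*$ be the direction of $B^\top\nabla V(\theta)$. Then $o_v$ is the sign of $\langle n^*,v\rangle$ whenever $|\langle n^*,v\rangle|>\nu$, so $n^*$ is an admissible choice.

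Testing a net point near the direction of $n^*-n$ shows that every admissible $n$ satisfies $|n-n^*|\le4\nu=1/(2d)$. By concavity, the cut discards only points worse than $\theta$.

After $O(\log(1/\varepsilon))$ steps, the ellipsoid is too small to contain the ball of radius $\varepsilon^2$ around the maximizer. The step that discarded a point of this ball had a center with value gap $O(\varepsilon^3)$.

Finally, run a knockout tournament among the centers of norm at most $2$, rounding their differences to the grid. It returns a center with value gap $O(\varepsilon^3)$, and hence with $|\nabla V|\le\varepsilon$.

All perturbations are multiples of the grid spacing by integer vectors of norm $\varepsilon^{-O(1)}$. By the Gram determinant bound, they form an $\varepsilon^{-O(1)}$-regular codebook. ∎
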